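# Fast Adaptive Gaussian Kernel Density Estimation with Isolating Partitions

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper shows that a Gaussian kernel density estimator (KDE) can be evaluated quickly in any dimension $d$ when data dependent partitions are used to search the data. Scalar bandwidths may depend on both the data point and the query. For any fixed $s\ge1$ and $\eta>0$, a randomized data structure of size $\tilde O(\tau^{-s-\eta})$ estimates a kernel mean of at least $\tau$, within a factor $1\pm\varepsilon$, in time $\tilde O(\tau^{-0.08/s-\eta})$. Here $\tilde O$ hides $d\varepsilon^{-2}$ and logarithms of $1/\varepsilon$ and of the bandwidth range. At near-linear space, this lowers the best exponent known to us, even for a fixed bandwidth, from 0.173 to 0.08. An exponent below $2/27\approx0.074$ would beat the best known trade-off for near neighbour search on random data. Under the Orthogonal Vectors conjecture, the Voronoi Isolation Kernel Density Estimator with $\psi$ sites needs worst-case query time $\psi^{1-o(1)}$ after polynomial preprocessing. In contrast, a Gaussian bandwidth with kernel mean $(1\pm\varepsilon)/\psi$ can be found in time $\tilde O(\psi^{0.08+\eta})$.**

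***Index Terms*—Kernel Density Estimation, Isolation Kernel, Data Dependent Hashing**

## I. Introduction

A kernel density estimator (KDE) answers a query by averaging a kernel over a dataset. Two costs limit its use in high dimensions: (a) the average runs over all $n$ points; and (b) an adaptive KDE must also find a bandwidth that suits the local density. The standard requirement is a small relative error whenever the average is at least a threshold $\tau$. Anomaly detection needs a small $\tau$.

Four approaches are relevant here. First, uniform sampling answers a query in time proportional to $\tau^{-1}$.

Second, data independent hashing finds the points that dominate the average. For the Gaussian kernel, it has lowered the exponent of $1/\tau$ to 0.5 [4], [5], then to 0.25 [6], and then to 0.1865 at near-linear space [7].

Third, data dependent hashing gives the exponent 0.173 at near-linear space. This result of Charikar, Kapralov, Nouri and Siminelakis [6] is the best known to us in that regime.

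Fourth, Ting, Washio, Wells and Zhang [1] change the kernel. Their Isolation Kernel Density Estimator, `IKDE`, counts points in the cells generated by $\psi$ sampled data points. They argue that the data independent kernel is what makes adaptive KDE slow. They also ask whether hashing estimators can use data dependent partitions, and whether those partitions would resemble isolating ones.

The result of [6] shows that such partitions can be used. Two questions remain: how much speed can data dependence provide, and must it be built into the kernel?

Our approach keeps the Gaussian kernel and uses isolating hyperspheres only to organize the search. We call it Isolating-Partition KDE, or `IPKDE`.

The contributions of this paper are:

1) Proving that `IPKDE` has query exponent $0.08/s+\eta$ with space exponent $s+\eta$, for every fixed $s\ge1$ and $\eta>0$. This holds for every dataset, with fixed or adaptive scalar bandwidths (Theorem 1).
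2) Finding, within a given bandwidth range, the bandwidth at which a query has kernel mean $(1\pm\varepsilon)/\psi$, in time $\tilde O(\psi^{0.08+\eta})$ (Corollary 1).
3) Showing that, under the Orthogonal Vectors conjecture, polynomial preprocessing cannot reduce the worst-case query time of the Voronoi `IKDE` by any power of $\psi$ (Theorem 2).

`IPKDE` builds on three existing ideas:

- The reduction from KDE to near neighbour reporting under a density constraint is from [6].
- Removing dense clusters until the remainder looks random, and finding these clusters by sampling, is from Andoni and Razenshteyn [8].
- Trees of Gaussian filters with different thresholds for data and queries are from Andoni, Laarhoven, Razenshteyn and Waingarten [9]. Their data independent version was applied to KDE in [7].

The new step is to control points at all distances from the query while the geometry changes from one node of the tree to the next. We give every level of the tree the same time and space budget. A convexity argument then shows that a constant geometry is the worst case (Lemma 3).

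Section II states the problem. Sections III and IV describe the partitions and the estimator. Section V gives the main theorem, and Section VI compares time complexities. The last two sections contain the discussion and conclusions.

## II. Kernel density estimation

### A. Adaptive KDE

**Definition 1.** *Let $Y$ be a multiset of $n$ points in $\mathbb R^d$, with weights $w_y\ge0$ summing to one and bandwidth factors $\sigma_y\in[1,\Delta]$. For a query $x$ with its own factor $\sigma_x\in[1,\Delta]$, the adaptive Gaussian kernel mean is*

$$f(x|Y)=\sum_{y\in Y}w_y\exp\left(-\frac{\|x-y\|^2}{\sigma_x^2\sigma_y^2}\right).\tag{1}$$

Up to a known normalizing factor, (1) includes both adaptive estimators of [2]. The balloon estimator has $\sigma_y=1$. The sample-point estimator has $\sigma_x=1$ and $w_y\propto\sigma_y^{-d}$. The self-tuning kernel [3] is also included. A normalizing factor does not affect relative error, but the threshold $\tau$ always refers to (1).

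The Voronoi version of `IKDE` adapts in another way. It draws $\psi$ sites from $Y$ uniformly without replacement, and $f_\psi(x|Y)$ is the expected fraction of $Y$ in the cell of $x$. Coinciding sites define one cell.

When sites are drawn from a density, the expected mass of this cell is asymptotically $c_d/\psi$ at almost every point of positive density, with $c_d$ depending only on $d$ [10], [11]. The natural Gaussian counterpart is therefore the bandwidth at which the kernel mean equals $1/\psi$.

### B. Fast KDE

Table I lists the bounds for relative error. Recent work also treats other kernels [15] and additive error [16].

TABLE I: Exponents of $1/\tau$ for the Gaussian kernel, omitting arbitrarily small terms.

| Method | Data dependent | Space | Query |
|---|---|---|---|
| Uniform sampling | no | 1 | 1 |
| Hashing based estimators [4], [5] | no | 1 | 0.5 |
| Density constrained search [6] | no | 1 | 0.25 |
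| Asymmetric hashing [7] | no | 1 | 0.1865 |
| Density constrained search [6] | yes | 1 | 0.173 |
| **`IPKDE`** | yes | **1** | **0.08** |
| Asymmetric hashing [7] | no | 4.15 | 0.05 |
| **`IPKDE`** | yes | **1.6** | **0.05** |
| **`IPKDE`** | yes | $s\ge1$ | $0.08/s$ |

We work in the real RAM model. Arithmetic, rounding, elementary functions, and uniform or Gaussian random numbers have unit cost. A query is fixed independently of the random choices of the data structure.

## III. Data Dependent Isolating Partitions

This section divides a set into thin shells. Each is either very small or has no direction along which many of its points lean.

Let $L\ge1$, $D\ge10$, $0<\gamma<1/4$ and $0<\lambda\le1/2$. Put

$$H=\lceil9D^2/\gamma^3\rceil,\qquad\mathcal G=\{\gamma^3,2\gamma^3,\dots,H\gamma^3\}.$$

For $0\le u\le H\gamma^3$, let $[u]$ be the least element of $\mathcal G$ that is at least $u$.

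**Definition 2.** *A **shell** $(Q,o,R)$ consists of a nonempty multiset $Q$, a centre $o$ and a radius $R$ with $R^2\in\mathcal G$, such that $R^2-\gamma^3\le\|y-o\|^2\le R^2$ for all $y\in Q$. It is **tiny** if $R^2\le\gamma$. It is **spread** if, for every vector $v$, at most $\lambda|Q|$ points $y\in Q$ satisfy*

$$\langle y-o,v\rangle>2\sqrt\gamma\,R\|v\|.$$

The isolating hypersphere of $z\in Q$ is

$$\theta[z]=\{y\in Q:\|y-z\|^2\le2(1-2\gamma)R^2\}.$$

Call $z$ *dense* if $|\theta[z]|\ge\gamma\lambda^2|Q|$. Both notions refer to the current set $Q$.

The procedure `Isolate`$(Q,o,R)$ outputs a tiny shell unchanged. On any other shell, it repeats the following round while $Q$ is nonempty.

1) Draw $\lceil L^2/(\gamma\lambda^2)\rceil$ points of $Q$, uniformly and independently.
2) If none is dense, output $(Q,o,R)$ and stop.
3) Otherwise take a dense $z$, remove $\theta[z]$ from $Q$, and put $o'=o+\gamma(z-o)$. Group the removed points into shells about $o'$ according to $[\|y-o'\|^2]$. Call `Isolate` on each.

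**Lemma 1.** *Let $|Q|\le2e^L$. Then `Isolate` partitions $Q$ into at most*

$$K=\big(6HL/(\gamma\lambda^2)\big)^H$$

*shells, in time $O\big(d|Q|HL^3/(\gamma\lambda^2)^2\big)$. At most one of them has radius $R$, and the others have smaller radii. All centres lie in the convex hull of $Q\cup\{o\}$. Conditionally on the past, step 2 of any round outputs a shell that is not spread with probability at most $e^{-L^2}$.*

*Proof.* Let $R^2>\gamma$. For $y\in\theta[z]$ we have $\langle y-o,z-o\rangle\ge2\gamma R^2-\gamma^3\ge\gamma R^2$. Hence

$$\|y-o'\|^2\le R^2-2\gamma^2R^2+\gamma^2R^2\le R^2-\gamma^3.$$

Every recursive call therefore has a smaller radius, and the recursion has depth at most $H$.

Each removal multiplies $|Q|$ by at most $1-\gamma\lambda^2$. One call thus makes at most $3L/(\gamma\lambda^2)$ removals, each followed by at most $H$ calls. Calls at the same depth work on disjoint sets. This gives the bounds on the number of shells and on the time. The claim about centres follows from the definition of $o'$.

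If more than a fraction $\gamma\lambda^2$ of $Q$ is dense, a round draws no dense point with probability at most $e^{-L^2}$. We show that otherwise the shell is spread.

In that case, at most $2\gamma\lambda^2|Q|^2$ ordered pairs have $y\in\theta[z]$. They satisfy $\langle y-o,z-o\rangle\le R^2$, and all other pairs satisfy $\langle y-o,z-o\rangle<2\gamma R^2$. Suppose that a fraction $p>0$ of $Q$ satisfies the inequality in Definition 2 for some $v$. The mean of these points has squared distance more than $4\gamma R^2$ from $o$. Expanding this distance as an average over pairs gives

$$4\gamma<2\gamma+2\gamma\lambda^2/p^2.$$

Hence $p<\lambda$. □

## IV. Isolating-Partition Kernel Density Estimator

`IPKDE` draws samples of several sizes from $Y$. In each sample, it finds the points within a prescribed distance of the query. This section describes the tree used for that search. The sampling is specified in Appendix B.

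Fix $s\ge1$, a target squared distance $\ell\in(0,1)$, and an integer depth $M$. Take $\gamma$ small enough that $\ell+2\gamma^3\le1$. The numbers $s,\ell,D,\gamma,M$ are constants, and $L$ is large. Put

$$m=\ell+2\gamma^3,\quad r=\sqrt{\frac2{25s}},\quad b=\sqrt{s-1+m},\quad\Lambda=\frac LM,\quad A=\frac{80sD^2}{\ell},\quad\lambda=e^{-A\Lambda}.$$

### A. Filters

Consider a shell $(Q,o,R)$ and a query $x$ with $\|x-o\|\le3D$. Their *scale* is

$$U=R^2+[\|x-o\|^2]\le20D^2.$$

A shell has at most $H$ possible scales, and we build separate filters for each possible $U>m$. Define

$$a=1-\frac mU,\qquad h=\sqrt{2\Lambda}\,\frac{r+ab}{\sqrt{1-a^2}},\qquad h'=\sqrt{2\Lambda}\,\frac{b+ar}{\sqrt{1-a^2}}.$$

Direct calculation gives $h>ah'$, $h'>ah$, and

$$E:=\frac{h^2-2ahh'+h'^2}{2(1-a^2)}=\frac{h^2}2+\Lambda b^2=\frac{h'^2}2+\Lambda r^2\le\frac{\Lambda(b+r)^2}{1-a}\le A\Lambda.\tag{2}$$

Draw $F=\lceil L^2e^E\rceil$ independent standard Gaussian vectors in $\mathbb R^d$, called *filters*. For a filter $g$, set

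$$\xi_y=\frac{\langle g,y-o\rangle}R+\nu_y,\qquad\xi_x=\frac{2R\langle g,x-o\rangle}U+\nu_x.$$

Here $\nu_y$ and $\nu_x$ are fresh independent centred Gaussians that bring each variance up to one. This is possible because $\|y-o\|\le R$ and $2R\|x-o\|\le U$.

A data point $y$ *passes* the filter if $\xi_y\ge h$. The query passes if $\xi_x\ge h'$. The data points that pass form the filter's *bucket*.

### B. The tree

Suppose that the input lies within distance $D$ of a point $o_0$. Group it into shells about $o_0$ and apply `Isolate` to each. This gives the shells of depth zero.

For every shell of depth less than $M$ that is not tiny, build the filters for all its scales $U>m$. Apply `Isolate` to each nonempty bucket, starting from the parent's centre and radius. This gives the shells of the next depth.

A query $x$ with $\|x-o_0\|>D+1$ reports nothing. Any other query is within $3D$ of every centre, and it visits all shells of depth zero. To *scan* a shell is to report its points with $\|x-y\|^2\le\ell$. At a visited shell, the query follows the first applicable rule.

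1) At depth $M$, scan.
2) If the shell is tiny, scan it when $\|x-o\|\le\sqrt\ell+\sqrt\gamma$, and ignore it otherwise.
3) If $U\le m$, scan.
4) Evaluate the filters for the scale $U$. For each filter passed, visit all shells made from its bucket.

## V. IPKDE is Fast on Every Dataset

### A. One level of the tree

For $U>m$ and $m\le u<2U$, define

$$\omega=\frac{u(2U-m)}{m(2U-u)},\qquad\varphi(U,u)=\frac{\big((b+r)\omega-(b-r)\big)^2}{4\omega}.\tag{3}$$

The function $\varphi$ is the rate at which filters of scale $U$ discard a point at squared distance $u$ from the query.

Put $\alpha_0=1-u/U$ and $\zeta=(a-\alpha_0)/(1-a\alpha_0)\in[0,1)$. Then $\omega=(1+\zeta)/(1-\zeta)$, and substitution gives

$$\varphi(U,u)=\frac{(r+b\zeta)^2}{1-\zeta^2}=\frac{(h-\alpha_0h')^2}{2\Lambda(1-\alpha_0^2)},\qquad u-m=\frac{m(1+a)\zeta}{1-a\zeta}.\tag{4}$$

At $u=U$ we have $\zeta=a$ and $\varphi(U,U)=h^2/(2\Lambda)\le A$.

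**Lemma 2.** *Fix a shell and a query $x$ with scale $U>m$, and consider the filters for that scale. For $y\in Q$, let $u=\|x-y\|^2$, and let $N_y$ be the number of filters passed by both $x$ and $y$.*

*(a) In expectation, $y$ passes at most $2L^2e^{\Lambda b^2}$ filters, and $x$ passes at most $2L^2e^{\Lambda r^2}$.*

*(b) If $u\le\ell$, then $P(N_y=0)\le e^{-\Omega(L)}$.*

*(c) If $m\le u<2U$, then $\mathbb EN_y\le2L^2e^{\Lambda(r^2-\varphi(U,u))}$. If $u\ge2U$, then $N_y=0$ almost surely.*

*(d) If the shell is spread, then*

$$\sum_{y\in Q}\mathbb EN_y\le4L^2|Q|\,e^{\Lambda(r^2-\varphi(U,U)+4A\sqrt\gamma)}.$$

*Proof.* Part (a) follows from (2), the Gaussian tail bound, and $F\le2L^2e^E$.

The pair $(\xi_y,\xi_x)$ is standard bivariate normal with correlation $\alpha=2\langle y-o,x-o\rangle/U$. By the law of cosines,

$$1-\frac{u+2\gamma^3}U\le\alpha\le1-\frac uU.\tag{5}$$

For (b), (5) gives $\alpha\ge a$. The probability $P(\xi_y\ge h,\xi_x\ge h')$ is nondecreasing in the correlation [13], so we may take $\alpha=a$. On the square of side $L^{-1/2}$ with lower left corner $(h,h')$, the joint density is $\Omega(e^{-E})$, since $h,h'=O(\sqrt L)$. Both points therefore pass a given filter with probability $\Omega(e^{-E}/L)$. There are at least $L^2e^E$ independent filters.

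For the remaining parts we use the Chernoff bound, valid for all $c,c'\ge0$:

$$P(\xi_y\ge h,\xi_x\ge h')\le\exp\left(-ch-c'h'+\tfrac12(c^2+2\alpha cc'+c'^2)\right).\tag{6}$$

For (c), take $(c,c')=(h-\alpha_0h',\,h'-\alpha_0h)/(1-\alpha_0^2)$. These are nonnegative because $\alpha_0\le a$. Since $\alpha\le\alpha_0$, the bound (6) is at most $\exp(-h'^2/2-\Lambda\varphi(U,u))$. Multiply by $F$ and use (2). If $u\ge2U$, then $\alpha=-1$, so the two positive thresholds cannot both be reached.

For (d), all but $\lambda|Q|$ points have $\alpha\le2\sqrt\gamma$. For these points take $(c,c')=(h,h')$. As $hh'\le2A\Lambda$, the bound (6) is at most

$$\exp\left(-h'^2/2-\Lambda\varphi(U,U)+4A\sqrt\gamma\,\Lambda\right).$$

For the other points use (a) and $\lambda\le e^{-\Lambda\varphi(U,U)}$. □

### B. All levels of the tree

The scales met along a path depend on the data, and we do not control them. The next lemma covers every sequence of scales. Either the whole population is thinned enough, or every point is thinned at least as fast as the Gaussian kernel decays.

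**Lemma 3.** *For any $U_1,\dots,U_M>m$, at least one of the following holds:*

*(i) $\frac1M\sum_i\varphi(U_i,U_i)\ge1-m$;*

*(ii) $\frac1M\sum_i\varphi(U_i,u)\ge u-m$ for every $u$ with $m\le u<2\min_iU_i$.*

*Proof.* As a function of $\omega\ge1$, the expression for $\varphi$ in (3) equals

$$\tfrac14\left((b+r)^2\omega-2(b^2-r^2)+(b-r)^2/\omega\right),$$

which is convex and increasing. For fixed $u\ge m$,

$$\omega=\frac um\left(1+\frac{u-m}{2U-u}\right)$$

is convex in $U$. For $u=U$, the value $\omega=2U/m-1$ is affine in $U$. Thus both $U\mapsto\varphi(U,u)$ and $U\mapsto\varphi(U,U)$ are convex. By Jensen's inequality, it suffices to prove the lemma when every $U_i$ equals their mean $U$.

Write $a=1-m/U=2q/(1+q^2)$ with $0\le q<1$. We use two inequalities:

$$(r+b\zeta)^2\ge4br\zeta,\qquad br\ge\sqrt{2m}/5.\tag{7}$$

The second holds because $b^2=s-1+m\ge sm$.

*Case 1: $4br\ge m(1+q)^2$.* From $(\zeta-q)^2\ge0$ we get $1-\zeta^2\le(1+q^2)(1-a\zeta)$. Also $1+a=(1+q)^2/(1+q^2)$. By (4) and (7),

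$$u-m\le\frac{m(1+q)^2\zeta}{1-\zeta^2}\le\frac{4br\zeta}{1-\zeta^2}\le\varphi(U,u).$$

This is (ii).

*Case 2: $4br<m(1+q)^2$.* Put $X=4/(1+q)^2$. By (7), $\sqrt m>\sqrt2X/5$. Hence $m>2X^2/25$ and $br>2X/25$. Moreover,

$$\frac a{1-a^2}=\frac{2q(1+q^2)}{(1-q^2)^2}\ge2q(1+3q^2).$$

Using (4) and (7) with $\zeta=a$,

$$m+\varphi(U,U)\ge\frac2{25}\left(X^2+8Xq(1+3q^2)\right)=\frac{32+64q(1+3q^2)(1+q)^2}{25(1+q)^4}.$$

The numerator minus the denominator is

$$\begin{aligned}&7-36q-22q^2+156q^3+359q^4+192q^5\\&\quad=q(2-9q)^2(4+5q+2q^2)+(7-52q+102q^2)+4q^3+26q^4+30q^5.\end{aligned}$$

This is positive, because $52^2<4\cdot7\cdot102$. Thus (i) holds. □

These lemmas give a reporting structure whose query time is governed by a Gaussian kernel sum.

**Proposition 1.** *Fix $s\ge1$, $\ell\in(0,1)$ and $\eta>0$. Let $L\ge1$, and let $P\subset\mathbb R^d$ be a multiset with $|P|\le2e^{(1-\ell)L}$. There is a randomized structure with expected size and preprocessing time*

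$$O\big(d|P|e^{(s-1+\ell+\eta)L}\big)$$

*such that, for any query $x$, each $y\in P$ with $\|x-y\|^2\le\ell$ is reported with probability at least $1/2$. The expected query time is*

$$O\big(de^{(0.08/s+\eta)L}(1+B)\big),\qquad B=\sum_{y\in P}e^{-L(\|x-y\|^2-\ell)}.$$

*The constants depend only on $s,\ell,\eta$.*

The proof is in Appendix A.

### C. Accuracy and cost of IPKDE

**Theorem 1.** *Fix $s\ge1$ and $\eta>0$. Let the data be as in Definition 1, let $\varepsilon,\tau\in(0,1/2]$, and put*

$$W=d\,\varepsilon^{-2}\log(1/\varepsilon)\log(2\Delta).$$

*There is a randomized structure with expected size $O(W\tau^{-s-\eta})$ and expected preprocessing time $O(nd+W\tau^{-s-\eta})$ that has the following property. For each fixed query $(x,\sigma_x)$, with $f=f(x|Y)$ and with probability at least $0.9$, it returns $\hat f$ satisfying*

$$|\hat f-f|\le\varepsilon\max(f,\tau)$$

*in time*

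$$O\big(W\max(f,\tau)^{-0.08/s-\eta}\big).$$

*The constants depend only on $s$ and $\eta$.*

Thus the query time is independent of $n$ and decreases as the kernel mean at the query increases. The proof is in Appendix B.

## VI. Time Complexities

### A. Finding the adaptive bandwidth

Let $k_\sigma(x)=\frac1n\sum_{y\in Y}e^{-\|x-y\|^2/\sigma^2}$. As before, $\tilde O$ hides $d\varepsilon^{-2}$ and powers of $\log(1/\varepsilon)$ and $\log(2\Delta)$.

**Corollary 1.** *Fix $\eta>0$, and let $\psi\ge2$ and $\varepsilon\in(0,1/2]$. After expected preprocessing time $O(nd)+\tilde O(\psi^{1+\eta})$, the following holds for each fixed $x$ with $k_1(x)\le1/\psi\le k_\Delta(x)$. With probability at least $0.9$, a bandwidth $\sigma$ with $|\psi k_\sigma(x)-1|\le\varepsilon$ is found in time $\tilde O(\psi^{0.08+\eta})$.*

*Proof.* Put $\varepsilon'=\varepsilon/5$ and $\delta=\varepsilon'/\ln\psi$. Take a geometric grid from $1$ to $\Delta$ in which neighbours $\sigma<\sigma'$ satisfy $\sigma^2/\sigma'^2\ge1-\delta$. By Jensen's inequality, $k_{\sigma'}\le k_\sigma^{1-\delta}$.

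Apply Theorem 1 with $s=1$, $\tau=1/\psi$ and accuracy $\varepsilon'$. Use medians of logarithmically many copies, stopping any copy that exceeds its time bound. With probability at least $0.9$, the estimates at all grid values are then accurate.

Bisection, comparing each estimate with $1/\psi$, finds neighbours with $k_\sigma\le(1+2\varepsilon')/\psi$ and $k_{\sigma'}\ge(1-\varepsilon')/\psi$. It follows that $k_{\sigma'}\le(1+2\varepsilon')e^{\varepsilon'}/\psi\le(1+\varepsilon)/\psi$. Return $\sigma'$. Powers of $\log\psi$ are absorbed by applying the theorem with $\eta/2$. □

With equal weights, (1) is at least $1/n$ at each data point. Suppose that $\psi\le n$ and that all required bandwidths lie in the given range. Taking medians of $O(\log n)$ copies, we can choose all $n$ bandwidths and evaluate the adaptive KDE at all $n$ points in expected time $\tilde O(n^{1.08+\eta})$.

### B. IKDE has no comparable speedup

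A direct `IKDE` query costs $O(d\psi)$ for each partitioning. The dependence on $\psi$ is essentially optimal in the worst case.

The Orthogonal Vectors (OV) conjecture concerns two sets of $N$ vectors in $\{0,1\}^k$. It states that, for every $\delta>0$, no bounded-error algorithm decides in time $N^{2-\delta}\mathrm{poly}(k)$ whether a vector of the first set is orthogonal to one of the second. It follows from the randomized Strong Exponential Time Hypothesis [14]. We adapt its standard reduction to nearest neighbour search.

**Theorem 2.** *Assume the OV conjecture, and let $\delta>0$. There is no structure with preprocessing time $\mathrm{poly}(n,d)$ that, for every multiset $Y$ and every $\psi\le n$, estimates $f_\psi(x|Y)$ within additive error $0.1$, with probability $2/3$, in time $\psi^{1-\delta}\mathrm{poly}(d)$.*

*Proof.* Take $p\ge10$ distinct vectors $v\in\{0,1\}^k$ and a query vector $w\in\{0,1\}^k$. Define

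$$y_v=\big(v,\sqrt{k-\|v\|^2},0,0\big),\quad x=\big(-w,0,\sqrt{k-\|w\|^2},0\big),\quad y_*=\big(0,0,0,\sqrt{k+1}\big).$$

Then $\|x-y_v\|^2=2k+2\langle v,w\rangle$ and $\|x-y_*\|^2=2k+1$.

Put $\psi=\lceil6p\ln p\rceil$. Let $Y$ contain $\psi$ copies of each $y_v$ and $p\psi$ copies of $y_*$. The sites include all $p+1$ locations with probability at least $1-2/p^2$. On that event, the cell of $x$ has mass $1/(2p)$ if some $v$ is orthogonal to $w$, and mass $1/2$ otherwise. Thus $f_\psi\le0.1$ in the first case and $f_\psi\ge0.4$ in the second.

Given an OV instance, remove duplicates and cover the first set by $O(N/p)$ groups of size $p=\lceil N^c\rceil$. If it has fewer than $p$ vectors, use exhaustive search. Build $O(\log N)$ structures for each group and query them with every vector of the second set.

For a small constant $c>0$, preprocessing costs $N^{3/2}\mathrm{poly}(k)$. The queries cost $N^{2-c\delta+o(1)}\mathrm{poly}(k)$. This contradicts the conjecture. □

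### C. Room for further improvement

Draw $N$ uniform points from $\{-1,1\}^d$ with $d=\lceil\log^2N\rceil$. Form a query from one of them by flipping each coordinate with probability $1/3$. With space $N^{3+o(1)}$, the best known time for recovering that point is $N^{2/9+o(1)}$. This is optimal for the list-of-points structures of [9].

Fix $\delta>0$, put $L=(3+\delta)\ln N$, and use the kernel $\exp(-L\|x-y\|^2/(2d))$. By Hoeffding's inequality, with high probability the planted point has kernel value $e^{-(2/3+o(1))L}$ and every other point has value $e^{-(1+o(1))L}$.

A subset containing the planted point then has kernel mean at least $N^{-3-2\delta/3-o(1)}$. Any other subset has mean at most $N^{-3-\delta+o(1)}$. One KDE structure for each bit of the index, with $\tau=N^{-3-\delta}$, recovers the point.

Letting $\delta\to0$, a KDE query exponent below $2/27$ at near-linear space would beat the trade-off of [9]. This is a barrier, not an unconditional lower bound. The exponent of Theorem 1 is within 0.006 of it.

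## VII. Discussion

Ting et al. [1] asked whether the partitions of data dependent hashing would behave like isolating partitions. Those of `IPKDE` do in two respects. They are cut out by hyperspheres around sampled data points, and their sizes follow the concentration of the data.

To see the second point, apply Definition 2 with $v=c-o$, for any point $c$. All but a fraction $\lambda$ of a spread shell satisfies

$$\|y-c\|^2\ge R^2-\gamma^3+\|v\|^2-4\sqrt\gamma R\|v\|\ge(1-4\gamma)R^2-\gamma^3.$$

Thus no ball appreciably smaller than the shell holds more than a fraction $\lambda$ of its points.

The two estimators differ in the role of the partitions. In `IKDE` they define the answer, so a small change in a distance can change the estimate greatly. Theorem 2 exploits this sensitivity. In `IPKDE` they serve only to locate terms of a smooth kernel sum.

The results have limits. The constants in Theorem 1 grow rapidly as $\eta$ decreases, and we make no claim about practical running times. Bandwidths are scalars. Theorem 2 uses worst-case data with repeated points, so it does not conflict with the experiments in [1]. We have not determined the optimal exponent.

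## VIII. Conclusions

A fast adaptive KDE does not require a data dependent kernel. With isolating partitions in the data structure, Gaussian KDE with scalar adaptive bandwidths has query exponent $0.08/s+\eta$ at space exponent $s+\eta$, on every dataset.

At near-linear space, this more than halves the previous exponent of 0.173 and comes close to the near neighbour barrier of $2/27$. Under the OV conjecture, the Voronoi Isolation Kernel admits no polynomial speedup in $\psi$ in the worst case.

## Appendix

### A. Proof of Proposition 1

Choose the constants in the following order.

- Take $D\ge\max(10,20/\eta)$. This fixes $A$.
- Take $\gamma<1/4$ with $m\le1$ and $(4A+8)\sqrt\gamma+2\gamma^3\le\eta/8$. This fixes $H$.
- Take $M$ with $(2H^2+4)A/M\le\eta/8$.

We may assume that $L$ exceeds any given constant. Otherwise $|P|=O(1)$ and we scan $P$. Recall that $r^2=0.08/s$.

*Step 1: reduction to bounded radius.* We use the hash functions of [12]. Concatenate $k=\lceil4L\rceil$ independent functions

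$$y\mapsto\lfloor(\langle g,y\rangle+\upsilon)/D\rfloor,$$

where $g$ is standard Gaussian and $\upsilon$ is uniform on $[0,D]$.

Two points at distance $\varrho$ agree in one coordinate with probability $\mathbb E(1-\varrho|G|/D)_+$, where $G\sim N(0,1)$. This is at least $1-1/D$ for $\varrho\le1$, and at most $1/\sqrt{2\pi}<0.4$ for $\varrho\ge D$.

A point with $\|x-y\|^2\le\ell$ therefore has the same hash value as $x$ with probability at least $p_0=e^{-10L/D}$. The probability that some two points of $P$ at distance more than $D$ have the same hash value is at most $|P|^2\,0.4^k\le p_0/2$.

In each hash class choose a point $o_0$. If the whole class lies within distance $D$ of $o_0$, build the tree of Section IV on it. Otherwise discard the class. A query searches only the tree of its own class.

Repeat this construction $\lceil4/p_0\rceil=O(e^{\eta L/2})$ times independently. It now suffices to prove the proposition for one tree, with $\eta/2$ in place of $\eta$. Indeed, each repetition then reports a given near point with probability at least $p_0/4$. Passing to a subset of $P$ increases neither $|P|$ nor $B$.

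*Step 2: near points are reported.* Let $\|x-y\|^2\le\ell$. At a visited shell containing $y$, each of the rules 1–3 reports $y$. Under rule 4, Lemma 2(b) shows that the query visits a child containing $y$, except with probability $e^{-\Omega(L)}$. The total failure probability is at most $Me^{-\Omega(L)}\le1/2$.

*Step 3: size and preprocessing.* By Lemma 2(a), a point belongs in expectation to at most $(2HL^2e^{\Lambda b^2})^i$ shells of depth $i$. By (2) and Lemma 1, filters and calls to `Isolate` cost at most $dL^{O(1)}e^{4A\Lambda}$ for each such membership. The expected total is at most

$$d|P|L^{O(1)}e^{(b^2+4A/M)L}=O\big(d|P|e^{(s-1+\ell+\eta/2)L}\big).$$

For every outcome of the random choices, the construction makes at most $e^{O(L)}$ rounds of `Isolate`, and a query takes time at most $de^{O(L)}$. By Lemma 1, some shell is neither tiny nor spread with probability at most $e^{-L^2+O(L)}$. This event contributes $O(d)$ to the expected query time. In the remaining steps we therefore count only paths on which every shell is tiny or spread.

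*Step 4: visited shells.* Give a shell with $R^2=j\gamma^3$ the weight $K^j$. By Lemma 1, the shells made from one of its buckets have total weight at most $K^j+K\cdot K^{j-1}=2K^j$. The shells of depth zero have total weight at most $2HK^H$.

By Lemma 2(a), the expected visited weight grows by a factor of at most $4L^2e^{\Lambda r^2}$ at each level. The expected number of visited shells is therefore at most

$$L^{O(1)}K^He^{r^2L}=L^{O(1)}e^{(r^2+2AH^2/M)L}.\tag{8}$$

Rule 4 costs $O(dL^2e^{A\Lambda})$ at one shell.

If rule 2 scans a shell, all its points satisfy $\|x-y\|^2\le(\sqrt\ell+2\sqrt\gamma)^2\le\ell+8\sqrt\gamma$.

If rule 3 scans a shell, apply Definition 2 with $v=o-x$. At least half of the points have $2\langle y-o,x-o\rangle\ge-2\sqrt\gamma\,U$. They satisfy $\|x-y\|^2\le U(1+2\sqrt\gamma)\le\ell+8\sqrt\gamma$.

By the definition of $B$, at most $e^{8\sqrt\gamma L}B$ points of $P$ are this close to $x$. A shell scanned under rule 2 or 3 thus has at most $2e^{8\sqrt\gamma L}B$ points. Together with (8), this bounds the expected cost of everything except rule 1 by

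$$dL^{O(1)}e^{(r^2+\eta/4)L}(1+B).\tag{9}$$

*Step 5: shells of depth $M$.* The *type* of a visited shell of depth $M$ is the sequence $(U_1,\dots,U_M)$ of the scales of its ancestors. There are at most $(2H)^M=O(1)$ types. Fix one, and let $S$ be the total size of the visited shells of that type.

The filters of a shell are independent of the choices that created it and led the query to it. Also, the shells made from a bucket partition that bucket. We may therefore apply Lemma 2 conditionally at each level and multiply the bounds, counting only paths that agree with the fixed type so far.

If the type satisfies Lemma 3(i), then Lemma 2(d) gives

$$\mathbb ES\le(4L^2)^M|P|\,e^{L(r^2-(1-m)+4A\sqrt\gamma)}\le L^{O(1)}e^{L(r^2+2\gamma^3+4A\sqrt\gamma)}.$$

Otherwise it satisfies Lemma 3(ii). Consider a point $y$ with $u=\|x-y\|^2$. The expected number of visited shells of this type that contain $y$ is at most

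$$(2L^2)^Me^{L(r^2-(u-m))}.$$

This follows from Lemma 2(a) if $u<m$, and from Lemmas 2(c) and 3(ii) if $m\le u<2\min_iU_i$. For larger $u$ the number is zero. Summing over $y$ gives

$$\mathbb ES\le L^{O(1)}e^{L(r^2+2\gamma^3)}B.$$

In both cases, the expected cost of rule 1 is also bounded by (9). Since $L^{O(1)}=O(e^{\eta L/4})$, the proposition follows. □

### B. Proof of Theorem 1

The sampling scheme follows [6]. Choose an integer $I\ge\max(2,6/\eta)$ and put $\beta=1/I$. We build one *stage* for each $L=1,\dots,\lceil\ln(1/\tau)\rceil$. Within a stage, write

$$\mu=e^{-L},\qquad u(y)=\frac{\|x-y\|^2}{L\sigma_x^2\sigma_y^2},\qquad\text{so that}\quad f=\sum_yw_ye^{-Lu(y)}.$$

*Step 1: an unbiased estimator.* For $1\le i\le I$, put $\ell_i=i\beta$. Let $P_i$ consist of $n_i=\lceil e^{(1-\ell_i)L}\rceil$ independent draws from $Y$ with probabilities $w_y$. Define

$$Y_i=\{y:\ell_i-\beta\le u(y)<\ell_i\}\quad(i<I),\qquad Y_I=\{y:u(y)\ge1-\beta\},$$

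and, counting repeated draws separately,

$$Z=\sum_{i=1}^I\frac1{n_i}\sum_{y\in P_i}\mathbb 1(y\in Y_i)\,e^{-Lu(y)}.$$

Then $\mathbb EZ=f$. The kernel is at most $e^{-(\ell_i-\beta)L}$ on $Y_i$, so

$$\mathrm{Var}\,Z\le e^{\beta L}\mu f.\tag{10}$$

*Step 2: finding the nonzero terms.* The sample $P_I$ has one point, which we inspect directly. For $i<I$, round $\sigma_x^2$ and $\sigma_y^2$ up to powers $\bar\sigma_x^2$ and $\bar\sigma_y^2$ of $1+\beta$. Each has $O(\log2\Delta)$ possible values.

Group $P_i$ by $\bar\sigma_y$. For each group and each possible $\bar\sigma_x$, divide all coordinates by $\sqrt L\,\bar\sigma_x\bar\sigma_y$. Build $\lceil\log_2(20/\varepsilon)\rceil$ independent copies of the structure of Proposition 1, with parameters $s$, $\ell_i$ and $\beta$. A query uses the structures for its own $\bar\sigma_x$.

The rescaled squared distance $\bar u$ satisfies $\bar u\le u\le(1+3\beta)\bar u$. Each nonzero term of $Z$ is therefore found with probability at least $1-\varepsilon/20$. Let $Z'$ be the sum of the terms found, computed with the exact bandwidths and with each draw counted once. Then

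$$0\le Z'\le Z,\qquad\mathbb E(Z-Z')\le\varepsilon f/20.\tag{11}$$

Separating the cases $\bar u\le1$ and $\bar u>1$ gives $e^{-L\bar u}\le e^{3\beta L}e^{-Lu}+\mu$. The sum of the quantities $B$ over the groups of $P_i$ thus has expectation at most

$$n_ie^{\ell_iL}\big(e^{3\beta L}f+\mu\big)\le2\big(e^{3\beta L}f/\mu+1\big).\tag{12}$$

*Step 3: one stage.* Average $\lceil40\varepsilon^{-2}e^{\beta L}\rceil$ independent copies of $Z'$. Apply Chebyshev's inequality with (10) and Markov's inequality with (11). The average is within $\varepsilon\max(f,\mu)$ of $f$ with probability at least $4/5$.

Let $\hat f_L$ be the median of $O(L)$ such averages, enough to ensure

$$P\big(|\hat f_L-f|>\varepsilon\max(f,\mu)\big)\le2^{-L}/20.\tag{13}$$

By Proposition 1, the stage has expected size and preprocessing time $O(WLe^{(s+2\beta)L})$. By Proposition 1 and (12), its expected query time is

$$O\big(WLe^{(0.08/s+5\beta)L}(1+f/\mu)\big).\tag{14}$$

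Summing over the stages gives the stated size and preprocessing bounds. The term $O(nd)$ covers reading the data and preparing to sample from it.

*Step 4: choosing the stage.* Run the stages in increasing order of $L$. Return the first $\hat f_L$ that is at least $2e^{-L}$. If there is none, return the last estimate.

By (13), all stages are accurate with probability at least $0.95$. Assume that they are. If $\hat f_L\ge2\mu$, then $f\ge\mu$, and the error is at most $\varepsilon f$. At the last stage, $\mu\le\tau$. In either case the returned value has the required accuracy.

A stage with $f\ge4\mu$ stops the search. Hence every stage that is run has $\mu\ge\max(f,\tau)/(4e)$. By (14), the expected total time of all stages satisfying this inequality is

$$O\big(W\max(f,\tau)^{-0.08/s-\eta}\big).$$

By Markov's inequality, their total time exceeds twenty times its expectation with probability at most $0.05$. Both guarantees therefore hold together with probability at least $0.9$. □
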